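# Binary Rating Estimation with a Private Social Graph: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Lee, Cha and Suh determined how many ratings a social graph saves in exact rating recovery. We ask how much of this saving survives when each user's ratings and links must stay hidden from anyone who sees the other users' recommendations. This is joint differential privacy at the node level.

We work in their two-cluster model with $n$ users, degree scale $d=\Omega(\log n)$, a fixed ratio of edge probabilities, $\Theta(\log n)$ ratings per user, and enough ratings per item. Suppose that the ratings fall short by $g=\Theta(\log n)$ nats per user, and that without privacy the graph covers this deficit with a constant factor to spare. Put
$$\varepsilon^\star=\min\{g/\sqrt d,\ \log(1/\delta)/d\}.$$
We prove that $(\varepsilon,\delta)$-private recovery is impossible for $1\le\varepsilon\le\varepsilon^\star/10$ and possible for $\varepsilon\ge C(1+\varepsilon^\star)$. In particular, for logarithmic degrees and $\delta=0$, the graph gives no first-order saving when $\varepsilon=o(\sqrt{\log n})$, and gives its full non-private saving when $\varepsilon=\omega(\sqrt{\log n})$. Our estimator knows the model parameters and is not computationally efficient.

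## 1 Introduction

A social graph lets a recommender system make up for missing ratings, because a user with inconclusive ratings can be classified through her friends. Ahn, Lee, Cha and Suh [1] measured this effect exactly. In their model, the information in a user's ratings and the information in her links add up, and exact recovery needs $\log n$ nats per user in total.

The mechanism behind this gain is also a source of leakage, since one person's data shapes the recommendations of all her friends. Ordinary differential privacy is too strong a remedy: a useful recommendation reveals its recipient's taste. The usual alternative is *joint* differential privacy [6], which protects each user against an observer of everybody else's outputs. Without a graph, one can meet it by privately publishing item information and letting each user finish the computation on her own data. With a graph this recipe fails, because every link belongs to two people.

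This paper determines how far the guarantee of [1] can be strengthened to include joint privacy.

**Main contributions.** Our results hold in the regime described in the abstract and specified in Sec. 2.

The first is a lower bound. Without privacy, a graph with degree scale $d$ supplies $\Theta(d)$ nats per user. Under pure joint privacy with $\varepsilon\ge1$, it cannot cover a deficit of $10\varepsilon\sqrt d$ nats, however clear its clusters are. The proof plants a $\sqrt d\times\sqrt d$ grid of users with shared friend lists, and forces $\Omega(\sqrt d)$ errors by changing the data of only $O(d)$ users.

The second is an estimator that matches this bound up to a constant factor, once $\varepsilon$ exceeds a constant. It samples a labeling according to the length of the shortest sequence of data changes that leads an online labeling rule to produce it. Both bounds extend to approximate privacy.

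**Related works.** The threshold of [1] has been extended to discrete-valued preferences [2], two-sided graphs [3], hierarchies [4] and hypergraphs [5]. These works impose no privacy constraint. Jointly private matrix completion without a graph is studied in [8, 9], using the publish-then-personalize, or billboard, principle of [7].

The closest earlier lower bound for social recommendation is that of Machanavajjhala, Korolova and Das Sarma [10], who protect a single edge. Edge privacy permits exact community recovery at logarithmic degrees with constant $\varepsilon$ [11]. Node privacy [12] protects all links of a user. When the whole labeling is published, the relevant budget for exact recovery is of order $\log n$ [13]. We show that pure joint node privacy has its own scale, $\sqrt{\log n}$, between these two. We are not aware of earlier matching bounds for this notion.

We use several known ideas: the exponential mechanism [14], distance-based scores [15], packing arguments [16], and abstaining on unstable inputs [17]. Our cap on how often a user is consulted resembles individual privacy accounting [18]. The grid construction and the conversion of an online rule into a jointly private estimator are, to our knowledge, new.

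**Notation.** We write $[n]=\{1,\dots,n\}$, and $\partial i$ for the set of neighbors of $i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $|N|$ is the entrywise absolute value of a matrix $N$. Logarithms are natural, $\mathrm{sign}(0)=+1$, and w.h.p. means with probability $1-o(1)$.

## 2 Model

There are $n$ users and $m$ items. A balanced labeling $\sigma\in\{\pm1\}^n$ splits the users into two clusters. Row $i$ of the rating matrix $R$ equals $u$ if $\sigma_i=+1$ and $v$ otherwise. Here $u,v\in\{\pm1\}^m$ differ in exactly $\lceil\gamma m\rceil$ coordinates. We call such a pair *admissible*.

**Observation model.** As in [1], the dataset $D=(N,G)$ has two independent parts.

1. *Ratings.* Independently for each entry, $N_{il}$ equals $R_{il}$, $-R_{il}$ or $0$, with probabilities $p(1-\theta)$, $p\theta$ and $1-p$.
2. *Graph.* Independently for each pair of users, an edge appears with probability $\alpha$ within a cluster and $\beta$ across clusters. This is the stochastic block model (SBM).

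Put
$$d=n\alpha,\qquad I_s=(\sqrt\alpha-\sqrt\beta)^2,\qquad I_r=p(\sqrt{1-\theta}-\sqrt\theta)^2 .$$
Throughout, $\gamma\in(0,1)$, $\theta\in(0,\frac12)$, $\beta/\alpha\in(0,1)$ and $r,\eta,a_0>0$ are fixed, and we assume
$$d\ge a_0\log n,\quad m=\omega(\log n),\quad \gamma mI_r=(r+o(1))\log n,\quad \tfrac12nI_r\ge(1+\eta)\log m. \tag{1}$$
The last condition is the per-item requirement of [1], which the graph does not affect. The parameter $r$ measures the sample size:
$$nmp=\frac{(r+o(1))\,n\log n}{\gamma(\sqrt{1-\theta}-\sqrt\theta)^2}.$$
Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $\gamma,\theta,\beta/\alpha,\eta,a_0$ and $\max\{r,1\}$. Estimators may use the model parameters, and $n$ is taken sufficiently large.

**Performance metric.** For a randomized estimator $\psi$, let $P_e(\psi)=\max_R\Pr(\psi(D)\ne R)$. Two datasets are *$j$-neighbors* if they differ at most in row $j$ of $N$ and in edges incident to $j$.

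**Definition 1.** *An estimator $\psi$ is $(\varepsilon,\delta)$-jointly private if, for every user $j$, all $j$-neighbors $D,D'$, and every event $E$ determined by the output rows other than $j$,*
$$\Pr(\psi(D)\in E)\le e^\varepsilon\Pr(\psi(D')\in E)+\delta .$$

The inequality must hold for all datasets, including those unlikely under the model. It protects links against any observer of the recommendations, such as an advertiser. It also covers similarity graphs that the platform computes and users never see.

**Goal.** We seek the range of $(\varepsilon,\delta)$, possibly depending on $n$, in which the graph lowers the sample size needed for $P_e\to0$.

## 3 Optimal sample complexity

For $r<1$, define the *deficit* and the *critical budget* by
$$g=(1-r)\log n,\qquad \varepsilon^\star=\min\Big\{\frac g{\sqrt d},\ \frac{\log(1/\delta)}d\Big\},$$
where $\log(1/0)=\infty$.

**Theorem 1.** *Assume (1). There is a constant $C$ such that the following hold.*

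*(a) Let $r<1$ and $\frac12nI_s\ge(1+\eta)g$. If $\varepsilon\ge C(1+\varepsilon^\star)$, then some $(\varepsilon,\delta)$-jointly private estimator has $P_e\to0$.*

*(b) Let $r>1$. If $\varepsilon\ge C$, then some $(\varepsilon,0)$-jointly private estimator that ignores the graph has $P_e\to0$.*

*(c) Let $r<1$. If $1\le\varepsilon\le\varepsilon^\star/10$, then every $(\varepsilon,\delta)$-jointly private estimator has $P_e\to1$. More strongly, for some $R$, the number of wrong rows is w.h.p. at least*
$$\exp\big(g-9\varepsilon\sqrt d-o(\log n)\big).$$

*Proof:* See Sec. 5. □

To interpret the theorem, take $\alpha=a\log n/n$ and $\beta=b\log n/n$ with fixed $a>b>0$, and let $s=(\sqrt a-\sqrt b)^2/2$. Under (1), Theorem 1 of [1] says that non-private recovery is possible when $r+s>1$ and impossible when $r+s<1$. Combining it with our theorem gives a sharp threshold on each side of $\varepsilon\asymp\sqrt{\log n}$.

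**Corollary 1.** *Assume (1), logarithmic degrees as above, $\delta=0$ and $r\ne1$.*

*(i) If $C\le\varepsilon=o(\sqrt{\log n})$, then jointly private recovery is possible if and only if $r>1$.*

*(ii) If $\varepsilon=\omega(\sqrt{\log n})$, then it is possible if and only if $r>1-s$, apart from the boundary $r=1-s$.*

For (ii), apply Theorem 1 with $\eta$ small enough. The impossibility in (i) also holds for all smaller $\varepsilon$, since the constraint only becomes stronger.

Table 1: **Saving due to the graph under pure joint privacy, at logarithmic degrees.**

| $\varepsilon=o(\sqrt{\log n})$ | $\varepsilon=\xi\sqrt{\log n}$, $\xi$ small and fixed | $\varepsilon=\omega(\sqrt{\log n})$ |
|---|---|---|
| none, to first order | $\Theta(\xi\, n\log n)$ ratings | the full saving of [1] |

**Example 1** (Fixed budget). Let $\delta=0$ and $r<1$, and fix $\varepsilon\ge2C$. Recovery fails for $d\le(g/(10\varepsilon))^2$ and succeeds for $d\ge(2Cg/\varepsilon)^2$. Privacy thus raises the required degree from order $\log n$ to order $\log^2n$.

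**Example 2** (Approximate privacy). Let $d=a\log n$ and $1-s<r<1$. If $\delta=n^{-k}$ for a fixed $k$, then $\varepsilon^\star=k/a$, and a constant budget suffices. If $\delta=n^{-\omega(1)}$, no constant budget suffices.

**Remark 1.** When $r<1$ in Corollary 1(i), at least $n^{1-r-o(1)}$ rows are wrong. The graph-free estimator of Sec. 4 makes at most $n^{1-r+o(1)}$ errors, by (2) below. Hence the graph does not even improve the exponent of the error count. This is so even when $s>1$, where the graph alone determines the clusters.

## 4 Proposed algorithm

**Algorithm description.** The estimator has three stages. The constants $c_0,C_0,c_1,C_1,C_2$ are fixed by Lemmas 1 and 2.

*Stage 1 (Private recovery of rating vectors).* Let $\rho=1-2\theta$. Given $N$ and an admissible pair $u,v$, put $y=N(u-v)/2$. Let $\phi_i$ be the point of $[0,1]$ nearest to $\frac12+y_i/(\rho\gamma mp)$. We say that $N$ *fits* $\{u,v\}$ if:

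- (F1) $\big\||N|-p\mathbf 1\mathbf 1^\top\big\|\le C_0\sqrt{np}$, and $\|N-\rho pR\|\le C_0\sqrt{np}$ for some rating matrix $R$ with vectors $u,v$;
- (F2) $u_l(N^\top\phi)_l\ge c_0np$ and $v_l(N^\top(\mathbf 1-\phi))_l\ge c_0np$ for every item $l$.

Sample an admissible pair with probability proportional to $e^{-\varepsilon\mathsf k/4}$. Here $\mathsf k$ is the least number of rows of $N$ that must be changed for it to fit that pair. Order the sampled pair lexicographically and call it $(u,v)$.

*Stage 2 (Local scores).* Compute $y$ from the sampled pair, and let $\tau_i=\mathrm{sign}(y_i)$. Both $y_i$ and $\tau_i$ depend only on this pair and row $i$. The *graph-free estimator*, used when $r>1$, takes the labeling $x=\tau$ and skips Stage 3.

For $r<1$, put
$$\kappa_r=\tfrac12\log\tfrac{1-\theta}\theta,\qquad \kappa_s=\tfrac12\log\tfrac\alpha\beta,\qquad h_i(D)=\frac{\kappa_r}{\kappa_s}y_i+\sum_{j\in\partial i}\tau_j .$$
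Call user $i$ *settled* if $\kappa_r|y_i|\ge2g$. Let $\mu=c_1d$ and $\Delta=\lceil C_1d\rceil$, where $c_1\le1\le C_1$. A dataset is *regular* if:

- (R1) $|h_i|\ge\mu$ for all $i$, and $\mathrm{sign}(h_i)=\tau_i$ for all settled $i$;
- (R2) all degrees are at most $\Delta$;
- (R3) for every $B\subseteq[n]$ with $|B|\le c_1n/4$, at most $C_2|B|/d$ users have $\mu/2$ or more neighbors in $B$;
- (R4) at most $e^{4g}$ users are unsettled.

*Stage 3 (Sampling by histories).* A *history* of length $t$ is a sequence
$$D_0,\ (j_1,D_1),\ \dots,\ (j_t,D_t)$$
in which $D_0$ is regular and $D_{\nu-1},D_\nu$ are $j_\nu$-neighbors, possibly equal. A history produces a labeling as follows. Start from $x_i=\mathrm{sign}\,h_i(D_0)$ for all $i$. At step $\nu$, recompute the label of $i=j_\nu$ from $D_\nu$, **leaving every other label unchanged**. We use one of two rules for this step.

*Rule A, used if $\varepsilon^\star=g/\sqrt d$.* Every user carries a load, initially zero. If $i$ is settled, set $x_i=\tau_i$. Otherwise, let $V_\nu$ consist of the first $2\Delta$ neighbors of $i$ with load below 1, or of all such neighbors if there are fewer. Set
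$$x_i=\mathrm{sign}\Big(\frac{\kappa_r}{\kappa_s}y_i+\sum_{j\in V_\nu}\tau_j\Big).$$
Then add $1/k_\nu$ to the load of each user in $V_\nu$, where $k_\nu=\sqrt d+d\sqrt{\nu/n}$. At a step where $i$ is settled, put $V_\nu=\emptyset$.

*Rule B, used otherwise.* Set $x_i=\mathrm{sign}\,h_i(D_\nu)$. Allow only histories of length at most $t_0=\lfloor\mu/5\rfloor$.

The *cost* $\mathsf c(x,D)$ is the least length of an allowed history that ends at $D$ and produces $x$. It is infinite if there is no such history. With $\lambda=\varepsilon/8$, sample $x$ with probability proportional to
$$w_D(x)=e^{-\lambda\mathsf c(x,D)} .$$
Under Rule B, add an abstention outcome $\perp$ of weight $w_\perp=e^{-\lambda t_0/2}$.

Finally, output row $u$ for the users with $x_i=+1$ and row $v$ for the others. On abstention, output the all-one matrix.

These distributions are well defined. By Lemmas 1 and 2, every admissible pair has a fitting matrix and a regular dataset. Under Rule A, any dataset can be reached from a regular one in $n$ steps.

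**Remark 2** (Why a square root appears). Suppose that each user may be consulted about $k$ times. A history can create an error by altering a constant fraction of the $d$ friends consulted for some user. Each alteration serves at most $k$ errors, so this costs about $d/k$ steps per error. Alternatively, it can exhaust those friends beforehand, at about $k$ steps per error. The choice $k=\sqrt d$ balances the two costs. The second term of $k_\nu$ matters only for very long histories.

**Theoretical performance guarantee.**

**Theorem 2.** *Under the hypotheses of Theorem 1(a) or 1(b), the estimator above has the stated privacy guarantee and satisfies $P_e\to0$.*

## 5 Proof of Theorems 1 and 2

### Achievability

We use two lemmas, which are proved in the appendix.

**Lemma 1.** *For suitable $c_0,C_0$, the observed $N$ fits the true pair w.h.p. Moreover, suppose that $N$ fits $\{u,v\}$, that $N'$ fits $\{u',v'\}$, and that $N,N'$ agree outside a set $S$ of rows. Let $\ell$ be the number of items with $(u_l,v_l)\ne(u'_l,v'_l)$, minimized over swapping $u'$ and $v'$. Then $|S|\ge c\min\{np\ell,n\}$.*

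**Lemma 2.** *Under the hypotheses of Theorem 1(a), for suitable $c_1,C_1,C_2$, the following holds w.h.p. With scores computed from the true pair, $D$ is regular and $\mathrm{sign}\,h_i(D)=\sigma_i$ for every $i$.*

We also record three consequences of (1).

- We have $np\ge nI_r\ge2\log m$.
- We have $np\ge\log n$. This follows from the previous bound if $m\ge\sqrt n$, and from $mp=\Theta(\log n)$ otherwise.
- We have $m\le\max\{1,r/\gamma\}\,n$, because $2m\log m\le nmI_r\le(2r/\gamma)n\log n$.

*Step 1 (Rating vectors).* Changing one user changes each score $\mathsf k$ by at most 1. Hence Stage 1 is $\varepsilon/2$-differentially private.

If $N$ fits the true pair, that pair has weight 1. There are at most $(3m)^\ell$ pairs at distance $\ell$ from it. By Lemma 1, all other pairs have total weight at most
$$\sum_{\ell\ge1}(3m)^\ell e^{-c\varepsilon np\ell/4}+4^me^{-c\varepsilon n/4}=o(1),$$
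provided $\varepsilon\ge C$. Thus Stage 1 is correct w.h.p.

For the true pair, independence of the entries gives
$$\mathbb E\,e^{-\kappa_r\sigma_iy_i}=(1-I_r)^{\lceil\gamma m\rceil}\le n^{-r+o(1)}. \tag{2}$$
If $r>1$, a union bound gives $\tau=\sigma$ w.h.p. Given the pair, each output row of the graph-free estimator depends only on its own user's ratings, so this estimator is jointly private. This proves (b).

For (a), it suffices to show two things for every fixed pair. First, Stage 3 is $(\varepsilon/2,\delta)$-jointly private. Second, on regular $D$ it returns $x^*=\mathrm{sign}\,h(D)$ w.h.p. Averaging over Stage 1 then gives $(\varepsilon,\delta)$-joint privacy, and Lemma 2 gives accuracy.

*Step 2 (Privacy under Rule A).* Let $D,D'$ be $j$-neighbors. Appending $(j,D')$ to a history that ends at $D$ changes at most the label of $j$. So for each $x$ of finite cost there is an $x'$, equal to $x$ outside $j$, with
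$$\mathsf c(x',D')\le\mathsf c(x,D)+1 .$$
The map $x\mapsto x'$ is at most two-to-one. Therefore every event $E$ that does not depend on $x_j$ satisfies
$$w_D(E)\le2e^\lambda w_{D'}(E). \tag{3}$$
Apply (3) also to the whole space, with $D$ and $D'$ exchanged. The privacy parameter is then at most $2\lambda+\log4\le\varepsilon/2$.

*Step 3 (Accuracy under Rule A).* The main point is that a short history can leave only a few errors.

**Lemma 3.** *There are constants $c_2$ and $C_3\ge1$ with the following property. If a history of length $t\le c_2n$ ends at a regular dataset $D$, then its labeling differs from $x^*$ only at users who are unsettled in $D$. The number of differences is at most*
$$C_3\,t\big(d^{-1/2}+\sqrt{t/n}\big).$$

*Proof.* Let $S=\{j_1,\dots,j_t\}$, let $Q$ be the set of users with final load at least 1, and let $B=S\cup Q$. Summing the loads gives
$$|Q|\le2\Delta\sum_{\nu\le t}\frac1{k_\nu}\le\min\Big\{\frac{2\Delta t}{\sqrt d},\ \frac{4\Delta\sqrt{tn}}d\Big\}.$$
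Thus $|B|=O(t\sqrt d)$, and $|B|\le c_1n/4$ if $c_2$ is small. Each user lies in at most $\lceil k_t\rceil\le2k_t$ of the sets $V_\nu$, so
$$\sum_{\nu\le t}|V_\nu\cap S|\le2k_tt. \tag{4}$$

A user's ratings do not change after her label is last assigned. By (R1) for $D_0$ and $D$, every user settled in $D$ therefore ends with $x_i=\tau_i=x_i^*$.

Suppose that $i\notin S$ is wrong. Then $|h_i(D_0)-h_i(D)|\ge2\mu$, and only neighbors in $S$ contribute to this difference. So $i$ has at least $\mu$ neighbors in $S$ in one of these two regular datasets. By (R3), there are at most $2C_2t/d$ such users.

Now suppose that $i\in S$ is wrong, and was last relabeled at step $\nu$. Write $\partial i$ for her neighborhood in $D$. For $j\notin S$, neither $\tau_j$ nor the pair $\{i,j\}$ changes after step $\nu$. Hence $V_\nu\setminus S\subseteq\partial i$. There are two cases.

- If $|V_\nu|=2\Delta$, then (R2) gives $|V_\nu\cap S|\ge\Delta\ge\mu$.
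- If $|V_\nu|<2\Delta$, then every neighbor with load below 1 was consulted, so $\partial i\setminus B\subseteq V_\nu\setminus S$. The score used at step $\nu$ then differs from $h_i(D)$ by at most $|V_\nu\cap S|+|\partial i\cap B|$. Since the label is wrong, this sum is at least $\mu$.

In both cases, $|V_\nu\cap S|\ge\mu/2$ or $|\partial i\cap B|\ge\mu/2$. By (4), the first alternative holds for at most $4k_tt/\mu$ users. By (R3), the second holds for at most $C_2|B|/d=O(t/\sqrt d)$ users. Adding the three counts proves the lemma. □

Put $f_1=C_3t/\sqrt d$ and $f_2=C_3t\sqrt{t/n}$. Shrink $c_2$ so that $2f_2\le n$. By Lemma 3 and (R4), the number of labelings of cost $t\in[1,c_2n]$ is at most
$$\max\Big\{(e^{4g}+1)^{2f_1},\ \Big(\frac{en}{2f_2}\Big)^{2f_2}\Big\}\le\exp\Big(10C_3\,t\Big(1+\frac g{\sqrt d}\Big)\Big).$$
For the second term we used $z(1+3\log(1/z))\le3$ with $z=\sqrt{t/n}$. If $C$ is large, the right side is at most $e^{\lambda t/2}$, and also $\lambda c_2\ge1$.

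A labeling $x\ne x^*$ requires $f_1+f_2\ge1$, so its cost is at least some $t_1\to\infty$. Consequently,
$$\sum_{x\ne x^*}w_D(x)\le\sum_{t\ge t_1}e^{-\lambda t/2}+2^ne^{-\lambda c_2n}=o(1).$$
Since $w_D(x^*)=1$, Stage 3 returns $x^*$ w.h.p.

*Step 4 (Rule B).* A step taken by a user other than $i$ changes $h_i$ by at most 2. So every allowed history ending at $D$ gives $x_i=\mathrm{sign}\,h_i(D)$ whenever $|h_i(D)|>2t_0$. If $D$ is regular, $x^*$ is therefore the only labeling of positive weight. It is returned with probability $1/(1+w_\perp)\to1$.

For privacy, consider an arbitrary $D$. If some allowed history ends at $D$, then all but $t_0$ users satisfy $|h_i(D)|\ge\mu-2t_0>2t_0$. Hence at most $2^{t_0}$ labelings have positive weight. Those of cost exactly $t_0$ have total weight at most $\zeta=2^{t_0}e^{-\lambda t_0}$.

The argument for (3) applies to all the remaining labelings, and $w_\perp$ does not depend on $D$. Thus
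$$w_D(E)\le2e^\lambda w_{D'}(E)+\zeta .$$
For large $C$ we have $\zeta/w_\perp\le e^{-\lambda t_0/4}\le\min\{\delta,1\}$. The total weights, which are at least $w_\perp$, then satisfy $Z_{D'}\le3e^\lambda Z_D$. It follows that
$$\frac{w_D(E)}{Z_D}\le6e^{2\lambda}\,\frac{w_{D'}(E)}{Z_{D'}}+\delta .$$
Since $2\lambda+\log6\le\varepsilon/2$, this completes the proof of Theorem 2, and of Theorem 1(a) and (b). □

### Converse

Let $\psi$ be $(\varepsilon,\delta)$-jointly private. Suppose that $D,D'$ differ only in edges meeting a set $S$ of at most $k$ users, and that $E$ depends only on output rows outside $S$. Changing one user at a time gives
$$\Pr(\psi(D)\in E)\le e^{k\varepsilon}\big(\Pr(\psi(D')\in E)+k\delta\big). \tag{5}$$

The hypotheses of (c) imply $d\le\log^2n$ and $\delta\le e^{-10\varepsilon d}$. Fix an admissible pair $u,v$, and draw $\sigma$ uniformly among balanced labelings. It suffices to prove the claim on average over $\sigma$.

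*Step 1 (Tied users).* Call $i$ *tied* if $y_i=0$. A tied row of $N$ has the same probability under either label. Let $q$ be the probability of a tie.

Write $m'=\lceil\gamma m\rceil$ and $j=\lfloor m'p\sqrt{\theta(1-\theta)}\rfloor$. Since $m'p=\Theta(\log n)$ and $p=o(1)$, Stirling's formula gives
$$q\ge\frac{m'!}{j!\,j!\,(m'-2j)!}\big(p^2\theta(1-\theta)\big)^j(1-p)^{m'-2j}=e^{2j-m'p+o(\log n)}=n^{-r+o(1)}.$$
Set
$$M=nq\,e^{-9\varepsilon\sqrt d}\ge e^{g/10-o(\log n)}\ge3d .$$
We will show that $\psi(D)$ has at most $M$ wrong rows with probability $o(1)$. This proves (c).

Let $T_\pm$ be the sets of tied users with label $\pm1$. W.h.p. both have size at least $nq/4$. We condition on this event from now on.

*Step 2 (A random grid).* Let $K$ be the largest even integer not exceeding $\sqrt d$. A *pattern* is a map $\chi:[K]^2\to\{\pm1\}$ that takes each value equally often. Fix a pattern $\chi_0$. Choose a uniformly random injection $\Gamma:[K]^2\to[n]$ subject to $\Gamma(k,l)\in T_{\chi_0(k,l)}$, and let $U$ be its image.

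For any pattern $\chi$, let $\sigma^\chi$ agree with $\sigma$ outside $U$ and give label $\chi(k,l)$ to $\Gamma(k,l)$. This relabeling is invertible. It preserves balance, the likelihood of $N$, and the sizes $|T_\pm|$. These quantities determine the probability of the triple $(\sigma,N,\Gamma)$. Therefore:

> (∗) Given $(\sigma^\chi,N)$, the injection $\Gamma$ is uniform among injections into the tied users whose $\sigma^\chi$-labels follow the pattern $\chi$.

Next, draw independent lists $P_1,\dots,P_K,Q_1,\dots,Q_K\subseteq[n]\setminus U$. Each $P_k$ is distributed as the neighborhood outside $U$ of a user with label $+1$. Each $Q_l$ is distributed as that of a user with label $-1$.

Form $D^*$ from $D$ by deleting all edges that meet $U$, and then joining $\Gamma(k,l)$ to $P_k\cup Q_l$ for all $k,l$.

*Step 3 (One instance for each line).* The grid has $2K$ lines.

- A vertical line $F=[K]\times\{l\}$ has sign $+1$, target vector $u$, and shared list $L_F=Q_l$. The own list of its member $(k,l)$ is $P_k$.
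- A horizontal line $F=\{k\}\times[K]$ has sign $-1$, target vector $v$, and shared list $L_F=P_k$. The own list of its member $(k,l)$ is $Q_l$.

For each line $F$, fix a pattern that equals the sign of $F$ on $F$, and let $\sigma^F$ be the resulting labeling. Define $D^F=(N,G^F)$ as follows. Keep $G$ outside $U$. Give each user in $\Gamma(F)$ her own list as her neighborhood outside $U$. Sample all remaining pairs afresh from the SBM with labels $\sigma^F$.

Given $(\sigma,N,\Gamma)$, the graph $G^F$ is exactly an SBM with labels $\sigma^F$. By (∗), given $(\sigma^F,D^F)$, the tuple $\Gamma(F)$ is thus a uniform sample without replacement from a set of at least $nq/4$ users.

Let $\mathcal G$ be the event that all $2K$ lists have size at most $2d$, and that no $G^F$ has an edge inside $\Gamma(F)$. The Chernoff bound and a union bound give
$$\Pr(\mathcal G^c)\le2Ke^{-d/3}+K^3\alpha=o(1).$$
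On $\mathcal G$, the datasets $D^*$ and $D^F$ differ only in edges meeting
$$S_F=(U\setminus\Gamma(F))\cup L_F,\qquad |S_F|\le3d .$$
The set $S_F$ contains no user of $\Gamma(F)$. The outputs on this line are therefore covered by (5).

*Step 4 (Some line is half wrong).* Define the following events on the output.

- $E$: at most $M$ rows outside $U$ are wrong.
- $E_F$: at most $M$ rows outside $U\cup L_F$ are wrong, and at least $K/2$ rows in $\Gamma(F)$ differ from the target vector of $F$.

Every output row differs from $u$ or from $v$. If at least half of the rows in $U$ differ from $u$, then so do at least half on some vertical line. Otherwise, at least half on some horizontal line differ from $v$. Hence $E\subseteq\bigcup_FE_F$.

Fix a realization in $\mathcal G$. Apply (5) first to $D,D^*$ with the set $U$, and then to $D^*,D^F$ with the set $S_F$. This gives
$$\Pr(\psi(D)\in E)\le e^{4\varepsilon d}\sum_F\big(\Pr(\psi(D^F)\in E_F)+4d\delta\big). \tag{6}$$

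*Step 5 (Packing).* Suppose that $\mathcal G$ holds and $\psi(D^F)\in E_F$. Relative to $\sigma^F$, the output then has at most $M+3d\le2M$ wrong rows, and at least $K/2$ of them lie in $\Gamma(F)$.

Given $(\sigma^F,D^F)$, the set of wrong rows is independent of the uniform sample $\Gamma(F)$. A union bound over the choices of $K/2$ positions gives
$$\Pr\big(\mathcal G,\ \psi(D^F)\in E_F\big)\le2^K\Big(\frac{2M}{nq/4}\Big)^{K/2}=\big(32e^{-9\varepsilon\sqrt d}\big)^{K/2}=e^{-(9/2-o(1))\varepsilon d}.$$
Averaging (6), we conclude that
$$\Pr(\text{at most }M\text{ wrong rows})\le o(1)+2Ke^{4\varepsilon d}\Big(e^{-(9/2-o(1))\varepsilon d}+4de^{-10\varepsilon d}\Big)=o(1).$$
This proves Theorem 1(c). □

**Remark 3.** The converse never changes a rating. It therefore holds even if $u$, $v$ and all observed ratings are public, and only the links are protected.

## 6 Conclusion

Under (1), we located the joint privacy budget at which a social graph can replace missing ratings, up to a constant factor and an additive constant. For pure privacy and logarithmic degrees, this gives the sharp sample complexity on both sides of $\varepsilon\asymp\sqrt{\log n}$.

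Several questions remain. We do not know the exact constant inside the critical window, or whether a polynomial-time estimator attains the square-root law. Our achievability result also leaves out budgets below the constant $C$, and the regime of $o(\log n)$ ratings per user.

## Appendix: Proof of lemmas

We use the following bound [19, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent, centered and bounded by 2 in absolute value. Suppose that the variances in each row sum to at most $V$. Then, with probability at least $1-1/k$,
$$\|X\|\le C_{\rm abs}\big(\sqrt V+\sqrt{\log k}\big), \tag{7}$$
where $C_{\rm abs}$ is an absolute constant. For a rectangular matrix, we apply (7) to its symmetric dilation.

### A. Proof of Lemma 1

Since $m=O(n)$ and $np\ge\log n$, condition (F1) holds w.h.p. by (7).

For (F2), fix an item $l$. The variable $\sigma_iy_i$ has mean at least $\rho\gamma mp$ and variance $O(mp)$. By Chebyshev's inequality, $\phi_i=\mathbf 1\{\sigma_i=+1\}$ with probability $1-o(1)$, even conditionally on $N_{il}$. Hence
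$$\mathbb E\,e^{-\kappa_ru_lN_{il}\phi_i}=1-I_r\mathbf 1\{\sigma_i=+1\}+o(p).$$
The rows are independent, so
$$\Pr\big(u_l(N^\top\phi)_l<c_0np\big)\le\exp\big(\kappa_rc_0np-(1-o(1))nI_r/2\big).$$
By (1), this is $o(1/m)$ for small enough $c_0$. The same bound holds for $v$, and a union bound gives (F2).

We turn to the second assertion, where we may assume $\ell\ge1$. Let $L$ be the set of the $\ell$ differing items. Let $\phi,\phi'$ be the vectors defined in Stage 1 for $(N,u,v)$ and $(N',u',v')$. By (F1), the restrictions of $|N|$ and $|N'|$ to the columns in $L$ have norm at most
$$\Lambda=C_0\sqrt{np}+p\sqrt{n\ell},\qquad\text{and}\qquad\Lambda^2\le2np(C_0^2+p\ell).$$
Put $z_i=|\phi_i-\phi_i'|\,\mathbf 1\{i\notin S\}$. Then $z_i\le2(|N|\mathbf 1_L)_i/(\rho\gamma mp)$, and so $\|z\|\le2\Lambda\sqrt\ell/(\rho\gamma mp)$.

For each $l\in L$, condition (F2) for the two matrices gives
$$2c_0np\le(|N|^\top z)_l+\big((|N|+|N'|)^\top\mathbf 1_S\big)_l .$$
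Taking Euclidean norms over $L$ yields
$$2c_0np\sqrt\ell\le\frac{2\Lambda^2\sqrt\ell}{\rho\gamma mp}+2\Lambda\sqrt{|S|}.$$
Let $c'=c_0\rho\gamma/8$. If $\ell\le c'm$, the first term on the right is at most $c_0np\sqrt\ell$, because $mp\to\infty$. Therefore
$$|S|\ge\frac{c_0^2\,np\,\ell}{8(C_0^2+p\ell)}\ge c\min\{np\ell,n\}.$$

It remains to show that $\ell>c'm$ forces $|S|>n/4$. Let $R,R'$ be the matrices in (F1). Restricted to the rows outside $S$, the matrix $R-R'$ has rank at most 4 and norm at most $2C_0\sqrt{np}/(\rho p)$. Its squared Frobenius norm is thus $O(n/p)=o(nm)$.

If $|S|\le n/4$, each cluster of $R$ has at least $n/4$ rows outside $S$. So each of $u,v$ lies within Hamming distance $o(m)$ of $u'$ or $v'$. They cannot both be close to the same vector, since they differ in at least $\gamma m$ coordinates. Hence $\ell=o(m)$, a contradiction. □

### B. Proof of Lemma 2

By (2), the expected number of settled users with $\tau_i\ne\sigma_i$ is at most $n^{1-r+o(1)}e^{-2g}=o(1)$. Likewise, the expected number of unsettled users is at most $e^{3g+o(\log n)}$. Markov's inequality gives (R4).

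The signs $\tau_j$ are mutually independent and independent of $G$. By (2), each equals $\sigma_j$ with probability $1-o(1)$. Since $\alpha e^{-\kappa_s}=\beta e^{\kappa_s}=\sqrt{\alpha\beta}$,
$$\mathbb E\exp\Big(-\kappa_s\sigma_i\sum_{j\in\partial i}\tau_j\Big)\le\exp\big(-\tfrac12nI_s+o(d)\big).$$
The sum is independent of $y_i$. Combining this with (2) and a union bound,
$$\Pr(\exists i:\ \sigma_ih_i<\mu)\le\exp\big(g-\tfrac12nI_s+\kappa_sc_1d+o(d)\big).$$
By hypothesis,
$$\tfrac12nI_s-g\ge\frac{\eta}{2(1+\eta)}\big(1-\sqrt{\beta/\alpha}\big)^2d .$$
So the probability above tends to zero for small enough $c_1$. This gives (R1) and $\mathrm{sign}\,h_i=\sigma_i$ for all $i$.

Condition (R2) follows from the Chernoff bound for large $C_1$, since $d\ge a_0\log n$.

Finally, let $A$ be the adjacency matrix of $G$. By (7), $\|A-\mathbb EA\|=O(\sqrt d)$ w.h.p. If $|B|\le c_1n/4$, every entry of $(\mathbb EA)\mathbf 1_B$ is at most $\mu/4$. Each user with at least $\mu/2$ neighbors in $B$ therefore contributes at least $\mu^2/16$ to $\|(A-\mathbb EA)\mathbf 1_B\|^2=O(d|B|)$. There are $O(|B|/d)$ such users, which proves (R3). □
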